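# Learning Threshold Functions: Polynomial Gaps between Efficient and Optimal Mistake Bounds under Cryptographic Assumptions, Even with "I Don't Know"s

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study noise-free online learning of threshold functions on $\{0,1\}^n$ by algorithms that may answer "I don't know" polynomially many times. Under cryptographic assumptions, we show that polynomial running time costs a polynomial factor in mistakes, whatever hypotheses the learner uses. For polynomial threshold functions of constant degree $d$, an unrestricted learner makes $O(n^{d+1})$ mistakes. If pseudorandom generators with constant locality and polynomial stretch exist, then every efficient learner makes $n^{d+\Omega(\log d)}$ mistakes, so the gap exceeds any given polynomial once $d$ is large. If learning with errors is hard for subexponential moduli, then every efficient learner makes $\Omega(n^{d+3/2-\varepsilon})$ mistakes for each $d\ge2$. Under the latter assumption we also determine two such gaps. For halfspaces on queries with at most $n^\gamma$ ones, $2/3<\gamma<1$, we find the efficient trade-off between mistakes and "I don't know"s up to a constant factor. It gives $\tilde\Theta(n^2)$ mistakes, although $\tilde O(n^{1+\gamma})$ are possible with unlimited time. For linear classifiers with $K\le n^{1/2-\varepsilon}$ classes, the efficient mistake bound is $\tilde\Theta(K^2n^2)$, although $O(Kn^2)$ is possible with unlimited time.

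## 1 Introduction

**Counting and volume.** In the mistake bound model [Lit88], an algorithm predicts the labels of an adversarial sequence of queries and pays for each wrong prediction. A majority vote of the consistent functions learns any finite class $\mathcal H$ with $\lg|\mathcal H|$ mistakes, but counting these functions may take exponential time. For threshold functions, Maass and Turán [MT94] obtained polynomial time by working instead with the polytope of consistent weight vectors. With $N$ Boolean features, this costs $O(N^2\log N)$ mistakes.

The two bounds can be far apart. For quadratic threshold functions on $n$ bits, counting gives $O(n^3)$ and the polytope gives $O(n^4\log n)$. Yet a consistent hypothesis can always be found by linear programming, so the usual source of computational hardness is absent.

**Allowing "I don't know"s.** Sayedi, Zadimoghaddam, and Blum [SZB10] let the learner answer "I don't know" ($\perp$) a limited number of times. Demaine and Zadimoghaddam [DZ13] asked how closely an efficient learner can approach the optimal trade-off. For disjunctions, they showed that replacing counts by volumes loses only a factor $O(\log\log n)$. They proposed linear threshold functions as the next class to study.

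**Our results.** We show that for threshold functions the loss can be polynomial, and that under cryptographic assumptions no efficient algorithm avoids it. Write
$$\Phi_L(A)=\frac{L}{\lg(2+A/L)},$$
where $A$ is the allowed number of $\perp$ answers. Then $\Phi_L(0)=L$, and $\Phi_L(A)=\Omega(L/\log n)$ for polynomial $A$. Table 1 lists the bounds.

| Class | Unrestricted learner | Efficient lower bound | Efficient upper bound | Assumption |
|---|---|---|---|---|
| Degree $d$ large (§5) | $O(n^{d+1})$ | $n^{d+\Omega(\log d)}$ | $O(n^{2d}\log n)$ | local generator |
| Degree $d\ge2$ (§6) | $O(n^{d+1})$ | $\Omega(n^{d+3/2-\varepsilon})$ | $O(n^{2d}\log n)$ | subset sum |
| Halfspaces, $n^\gamma$-sparse queries, $\frac23<\gamma<1$ (§6) | $O(n^{1+\gamma}\log n)$ | $\Omega(n^2\log n)$ | $O(n^2\log n)$ | subset sum |
| $K\le n^{1/2-\varepsilon}$ classes (§6) | $O(Kn^2)$ | $\Omega(K^2n^2)$ | $O(K^2n^2\log n)$ | subset sum |

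Table 1: Mistake bounds for $A=0$. For polynomial $A$, each lower bound $L$ becomes $\Phi_L(A)$, as does each upper bound in the first three rows. "Subset sum" means that $\mathrm{SS}(\eta)$ of Section 2 holds for all $\eta<1$, which follows from learning with errors (LWE) with subexponential moduli.

The lower bounds are the contribution of this paper, and the upper bounds come from known methods. We know of no earlier result that separates efficient from unrestricted learners of these classes by a polynomial factor. Our bounds hold for randomized learners with arbitrary hypotheses, and the adversary never looks at the learner's answers.

The third row holds all the more when dense queries are allowed. Under its assumption, it therefore gives the efficient trade-off for the class proposed in [DZ13]. The first two rows are not known to be tight.

**Techniques.** The adversary makes the learner search for the digits of many real weights. To ask about a deep digit of a weight, a query must cancel all the earlier digits. A query has only $n$ bits, so it cannot cancel many more than $n$ truly random digits.

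We use pseudorandom digits. While a block of digits is being searched, its seed is secret and the block looks random. Afterwards the seed is written into the queries, where it cancels the whole block in little space. Section 4 turns any such arrangement into a lower bound.

The difficulty is that the cancellation must be done by the threshold function itself, that is, by one low-degree real polynomial. In Section 5 we repeatedly replace a full set of seeds by the single seed that generated them. Each further level multiplies the degree by a constant and the number of mistakes by $\sqrt n$. In Section 6 the seeds enter linearly, which reaches degrees one and two.

## 2 Model

A target $f$ is chosen from a known class. In each round the learner receives a query $x\in\{0,1\}^n$, answers with a label or $\perp$, and is then told $f(x)$. It *has bounds $(M,A)$* if, for every target and every fixed query sequence, it makes at most $M$ mistakes and at most $A$ $\perp$ answers in expectation. It is *efficient* if it answers the $t$-th query in time polynomial in $n$ and $t$. Throughout, $A$ is bounded by an arbitrary polynomial in $n$.

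A *degree-$d$ threshold function* is True exactly when $p(x)\ge0$, for a real polynomial $p$ of degree at most $d$. The degree is always a constant, and $d=1$ gives *halfspaces*. A query is *$r$-sparse* if it has at most $r$ ones. A *$K$-class linear classifier* outputs the index $c$ maximizing $\langle w_c,x\rangle$, with ties broken by index.

Two distributions are *indistinguishable* if every family of polynomial-size circuits has negligible advantage in telling them apart. Each application uses one of the following two assumptions.

**Assumption $\mathrm{LG}(D)$, for a constant $D\ge2$.** There are maps $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{\kappa^2}$, one for each $\kappa$, in which each output bit depends on at most $D$ input bits. The output on a uniform seed is indistinguishable from uniform.

Any generator with constant locality and output length $\kappa^{1+\Omega(1)}$ gives $\mathrm{LG}(D)$ for some $D$, by a constant number of compositions. The existence of such generators is a common assumption [Gol00, IKOS08].

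**Assumption $\mathrm{SS}(\eta)$, for a constant $0<\eta<1$.** Let $\ell=\lceil\kappa^{1+\eta}\rceil$. There is a random public string $\pi$ of polynomial length, which includes weights $a\in\{0,\dots,2^\ell-1\}^\kappa$. There is also a seed $k\in\{0,1\}^\kappa$ that can be sampled efficiently given $\pi$. The pair $(\pi,\langle a,k\rangle\bmod 2^\ell)$ is indistinguishable from $\pi$ paired with an independent uniform $\ell$-bit number.

With uniform $a$ and $k$, this is the subset-sum generator of Impagliazzo and Naor [IN96]. Lattice reduction breaks it when $\ell$ is of order $\kappa^2$ [LO85], which is why $\eta<1$. Appendix B derives $\mathrm{SS}(\eta)$ from LWE. Reducing the weights modulo a smaller power of two gives the same property for every smaller $\ell$.

## 3 Algorithms based on Counting and Volume

We first record the upper bounds. They combine the voting rule of [SZB10] with the polytopes of [MT94, DZ13].

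**Theorem 3.1.** *Consider halfspaces over $N=n^{O(1)}$ efficiently computable Boolean features, one of them constant, on a domain $X\subseteq\{0,1\}^n$.*

*(a) Some learner has bounds $(O(1+\Phi_L(A)),A)$ with $L=N\lg(|X|+1)$.*

*(b) Some efficient learner has bounds $(O(1+\Phi_L(A)),A)$ with $L=N^2\lg N$.*

Both learners put a measure on the hypotheses and use the following rule, with a parameter $\Delta\ge1$.

> **Algorithm 1** — answering a query $x$
>
> 1. For each label, estimate within a factor $\sqrt2$ the measure of the consistent hypotheses that give $x$ this label.
> 2. **If** the larger estimate is at least $\Delta$ times the smaller **then** return its label;
> 3. **else** return $\perp$.

*Proof of Theorem 3.1:* Suppose that the measure of the consistent hypotheses can fall by a total factor of at most $2^{L'}$, where $L'\ge1$. When the estimates are correct, a mistake divides the measure by at least $1+\Delta/2$, and a $\perp$ divides it by at least $1+1/(2\Delta)$. Such rounds thus contribute at most $L'/\lg(1+\Delta/2)$ mistakes and $2\Delta L'$ $\perp$ answers.

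If the estimates fail in round $t$ with probability at most $1/(2t^2)$, then failures add at most 1 to each expectation. With $\Delta=1$ there are no $\perp$ answers. So $\Delta=\max\{1,A/(3L')\}$ gives bounds $(O(1+\Phi_{L'}(A)),A)$.

For (a), use the counting measure. By Sauer's lemma there are at most $(|X|+1)^N$ functions.

For (b), use volume in the weight box $[-2N!,2N!]^N$. Some weight vector has value at least $1$ on all True queries and at most $-1$ on all False queries. By Cramer's rule, a basic solution of these inequalities has coordinates of absolute value at most $N!$. The cube of radius $1/(2N)$ around it always remains consistent, so $L'=O(N^2\log N)$. The volume of a rational polytope can be estimated within a factor $\sqrt2$, with failure probability $\delta$, in time polynomial in its description and $\log(1/\delta)$ [DFK91]. $\square$

Degree $d$ has $N=O(n^d)$. Halfspaces on $r$-sparse queries have $N=n+1$ and $|X|\le(n+1)^r$. This gives the upper bounds in the first three rows of Table 1.

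## 4 Hardness based on Prefix Schemes

Let $B$ and $\ell$ be polynomially bounded, and define the *scales* $\lambda_s=2^{-(\ell+3)s}$. They satisfy
$$2^\ell\sum_{t>s}\lambda_t\le\lambda_s/7. \tag{1}$$

A *prefix scheme* with $B$ blocks of $\ell$ bits has three parts:

- a random public string $\pi$, which determines a real polynomial $P$ in Boolean variables;
- a random sequence $(C_1,y_1,\dots,C_B,y_B)$ of *summaries* $C_s$ and integer *blocks* $0\le y_s<2^\ell$, which polynomial-size circuits can sample given $\pi$;
- for each $s$ and each integer $0\le u<2^\ell$, an input $z(s,C_s,u)$ to $P$, called a *probe*, which polynomial-size circuits can compute from $(s,C_s,u)$.

We require two properties.

**Accuracy.** Every probe satisfies
$$\Big|P(z(s,C_s,u))-\sum_{t<s}\lambda_ty_t-\lambda_s\big(u-\tfrac12\big)\Big|\le\lambda_s/4 .$$

**Secrecy.** For every $s=s(n)$, the tuple $(\pi,C_1,y_1,\dots,C_s,y_s)$ is indistinguishable from the same tuple with $y_s$ replaced by an independent uniform $\ell$-bit number.

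We use one polynomial $P$ for many weights. An *address system* of size $m=n^{O(1)}$ consists of monomials $\varphi_1,\dots,\varphi_m$ in new variables and inputs $e_1,\dots,e_m$, such that $\varphi_j(e_i)$ is 1 if $i=j$ and 0 otherwise. For example, the multilinear monomials of degree exactly $d$ in $\lfloor n/2\rfloor$ variables, together with the indicator vectors of their supports, give $m=\Theta(n^d)$.

Draw $\pi$. Given $\pi$, draw $m$ independent sequences $(C_{i,s},y_{i,s})_{s\le B}$. The *hard target* is the threshold function of
$$p(e,z)=\sum_{i=1}^m\theta_i\varphi_i(e)-P(z),\qquad\text{where } \theta_i=\sum_{s=1}^B\lambda_sy_{i,s}.$$
The *hard queries* are the inputs $(e_i,z(s,C_{i,s},u))$.

**Theorem 4.1.** *Take a prefix scheme with $\ell=\omega(\log n)$ and an address system of size $m$, and let $L=mB\ell$. If an efficient learner has bounds $(M,A)$ on the hard targets and hard queries, with $A$ polynomial, then $M\ge\Phi_L(A)/72$ for all large $n$.*

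We begin by identifying the labels.

**Lemma 4.1.** *The query $(e_i,z(s,C_{i,s},u))$ is True if and only if $y_{i,s}\ge u$. Moreover, $p$ is nonzero on it.*

*Proof:* By accuracy and (1), the value of $p$ differs from $\lambda_s(y_{i,s}-u+\frac12)$ by at most $\lambda_s/4+\lambda_s/7<\lambda_s/2$. $\square$

Let $\Delta=2^b$. The *search* for an $\ell$-bit number $y$ determines its leading $\lfloor\ell/b\rfloor$ groups of $b$ bits, called *digits*, in order. Suppose that the digits found so far contribute $u_0$, and that the next digit has place value $w$. The search asks "is $y\ge u_0+cw$?" for $c=1,2,\dots,\Delta-1$, stopping early at the first False label. It then moves to the next digit.

We charge the learner a *cost* of $1$ for each mistake and $1/\Delta$ for each $\perp$.

**Lemma 4.2.** *If $y$ is uniform and independent of the learner's state, then the search has expected cost at least $\frac12\lfloor\ell/b\rfloor$.*

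*Proof:* When question $c$ is reached, the current digit is uniform on $\{c-1,\dots,\Delta-1\}$ given the history. The label is then False with probability $1/(\Delta-c+1)$, which lies in $[1/\Delta,1/2]$. Each of the three possible answers therefore has expected cost at least $1/\Delta$. The expected number of questions per digit is $\sum_{c=1}^{\Delta-1}(\Delta-c+1)/\Delta\ge\Delta/2$. $\square$

Now we can prove the general lower bound.

*Proof of Theorem 4.1:* Put $b=\lceil2\lg(2+A/L)\rceil+6=O(\log n)$. The adversary searches for the blocks $y_{i,s}$ in lexicographic order of $(i,s)$, asking each question by the hard query of Lemma 4.1. This sequence has polynomial length and does not depend on the learner's answers.

For each $n$, fix the pair $(i,s)$ whose search has the least expected cost. Consider the following circuit, on input $(\pi,C_1,y_1,\dots,C_s,y)$.

1. Use the input as the beginning of sequence $i$, and sample sequences $1,\dots,i-1$ given $\pi$.
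2. Run the learner through all searches before $(i,s)$, and then through the search for $y$ with summary $C_s$. Compute each label by comparing two integers.
3. Accept with probability equal to the cost of the last search divided by $\ell\Delta$.

This circuit has polynomial size, and it needs no later block or summary. If $y=y_s$, it reproduces the real interaction, by Lemma 4.1. If $y$ is independent and uniform, Lemma 4.2 applies to the last search. Since $\ell\Delta$ is polynomial, secrecy shows that the two expected costs differ by $o(1)$.

Every search thus has expected cost at least $\frac12\lfloor\ell/b\rfloor-o(1)\ge\ell/(4b)$. Summing over the $mB$ searches gives
$$M+A/\Delta\ge L/(4b).$$
We have $\Delta/b\ge2^{b/2}\ge8A/L$, so $A/\Delta\le L/(8b)$. Hence $M\ge L/(8b)$. Finally, $b\le9\lg(2+A/L)$. $\square$

Changing $L$ by a constant factor changes $\Phi_L(A)$ by a constant factor. It remains to build schemes in which $B\ell$ is much larger than the information held by one probe.

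## 5 Hardness based on a Tree of Seeds

In this section we show that the exponent of the gap is unbounded.

**Theorem 5.1.** *Assume $\mathrm{LG}(D)$, and let $d\ge2$. Every efficient learner for degree-$d$ threshold functions with bounds $(M,A)$, $A$ polynomial, has $M=\Omega(\Phi_L(A))$, where*
$$L=n^{\,d+1+\frac12\lfloor\log_D(d-1)\rfloor}.$$

**Corollary 5.1.** *Assume $\mathrm{LG}(D)$ for some $D$. For every $c$ there is a degree $d$ with the following property. An efficient learner with polynomially many $\perp$ answers needs $\Omega(n^c)$ times as many mistakes as an unrestricted learner with none.*

*Proof:* Choose $d$ with $\lfloor\log_D(d-1)\rfloor>2c$, and compare with Theorem 3.1(a). $\square$

### 5.1 Construction

We use the tree of Goldreich, Goldwasser, and Micali [GGM86], with arity $\kappa$ and constant depth $h$. Nodes are strings over $[\kappa]$ of length at most $h$. The root has a uniform seed of $\kappa$ bits. If node $\beta$ has seed $k_\beta$, then the seeds of its children are the $\kappa$ consecutive pieces of $\Gamma(k_\beta)$.

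Identify the $B=\kappa^h$ leaves with $1,\dots,B$ in lexicographic order. The block $y_\alpha$ is the seed of leaf $\alpha$, read as a number with $\ell=\kappa$ bits. The public string is empty. For a leaf $\alpha$, let
$$\mathrm{Left}(\alpha)=\{\alpha_1\cdots\alpha_{i-1}j:\ 1\le i\le h,\ j<\alpha_i\}.$$
The subtrees rooted at these nodes partition the leaves before $\alpha$. The summary $C_\alpha$ is the list of their seeds.

The polynomial has three kinds of variables, which the probe $z(\alpha,C_\alpha,u)$ sets as follows:

- *selectors* $\sigma_{i,j}$, for $i\in[h]$ and $j\in[\kappa]$, equal to 1 exactly when $j=\alpha_i$;
- *slots* $z_{i,j}\in\{0,1\}^\kappa$, holding $k_{\alpha_1\cdots\alpha_{i-1}j}$ if $j<\alpha_i$, and zero otherwise;
- a *register* $u_0,\dots,u_{\kappa-1}$, holding the bits of $u$.

There are at most $3h\kappa^2$ variables in all. The same slot serves many different nodes, and the selectors tell the polynomial which node it currently holds.

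For a node $\beta$ of depth $i\ge1$, define
$$S_\beta=\sigma_{1,\beta_1}\cdots\sigma_{i-1,\beta_{i-1}}\sum_{j>\beta_i}\sigma_{i,j}.$$
Let $F_\beta(k)$ be the multilinear real polynomial that equals $\sum_{\alpha\text{ below }\beta}\lambda_\alpha y_\alpha$ when $\beta$ has seed $k$. Here a leaf counts as being below itself. Set
$$P=\sum_{i=1}^h\sum_{\beta\in[\kappa]^i}S_\beta\,F_\beta(z_{i,\beta_i})\;+\sum_{\alpha\in[\kappa]^h}\lambda_\alpha\,\sigma_{1,\alpha_1}\cdots\sigma_{h,\alpha_h}\Big(\sum_j2^ju_j-\frac12\Big).$$

### 5.2 Analysis

**Lemma 5.1.** *The scheme is accurate, and $P$ has degree at most $D^{h-1}+1$.*

*Proof:* On a probe for $\alpha$, the factor $S_\beta$ is 1 if $\beta\in\mathrm{Left}(\alpha)$ and 0 otherwise. When it is 1, the slot $z_{i,\beta_i}$ holds $k_\beta$. The first sum in $P$ is therefore exactly $\sum_{\alpha'<\alpha}\lambda_{\alpha'}y_{\alpha'}$. The second sum is exactly $\lambda_\alpha(u-\frac12)$.

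If $\beta$ has depth $i$, each bit of each leaf below it depends on at most $D^{h-i}$ bits of $k_\beta$. Since $F_\beta$ is a linear combination of these leaf bits, its degree is at most $D^{h-i}$. So $S_\beta F_\beta$ has degree at most $i+D^{h-i}$. This is at most $D^{h-1}+1$, because $D^{h-1}-D^{h-i}\ge D^{i-1}-1\ge i-1$. The second sum has degree $h+1\le D^{h-1}+1$. $\square$

**Lemma 5.2.** *Under $\mathrm{LG}(D)$, with $\kappa=n^{\Theta(1)}$, the scheme has the secrecy property.*

*Proof:* Fix a leaf $\alpha$. Every earlier block, and every seed in an earlier summary, belongs to a node all of whose leaves precede $\alpha$. Such a node lies in a subtree rooted in $\mathrm{Left}(\alpha)$. So all earlier blocks and summaries can be computed from $C_\alpha$, and it suffices to consider the pair $(C_\alpha,y_\alpha)$.

Going down the path to $\alpha$, replace the output of $\Gamma$ at each of the $h$ internal nodes by a uniform string. At each step, the seed of the current node is uniform and is used only as the input of $\Gamma$. Each replacement is thus indistinguishable.

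At the end, $C_\alpha$ and $y_\alpha$ are independent and uniform. The real pair is therefore indistinguishable from a uniform pair. So is the real $C_\alpha$ paired with an independent uniform block, and the lemma follows. $\square$

*Proof of Theorem 5.1:* Take $h=1+\lfloor\log_D(d-1)\rfloor$ and $\kappa=\lfloor\sqrt{n/(6h)}\rfloor$. The scheme uses at most $n/2$ variables, and $P$ has degree at most $d$. Use the degree-$d$ address system on $\lfloor n/2\rfloor$ other variables. The hard targets have degree at most $d$, and
$$mB\ell=\Theta(n^d\kappa^{h+1})=\Theta\big(n^{d+(h+1)/2}\big)=\Theta(L).$$
Apply Theorem 4.1. $\square$

## 6 Hardness based on Subset Sums

Theorem 5.1 gives a gap only when $d>D$. Subset sums give a gap in every degree $d\ge2$, and also for two linear classes.

**Theorem 6.1.** *Assume $\mathrm{SS}(\eta)$, and put $\mu=\eta/(1+\eta)$. An efficient learner with bounds $(M,A)$, $A$ polynomial, has $M=\Omega(\Phi_L(A))$ in each of the following cases.*

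*(a) Degree-$d$ threshold functions with $d\ge2$, where $L=n^{d+1+\mu}$.*

*(b) Halfspaces on $n^\gamma$-sparse queries, for a constant $\gamma$ with $\frac{1+\eta}{1+2\eta}<\gamma<1$, where $L=n^2\lg n$.*

*(c) $K$-class linear classifiers with $2\le K\le n^\mu/4$, where $L=K^2n^2$.*

As $\eta\to1$, we have $\mu\to1/2$ and $\frac{1+\eta}{1+2\eta}\to2/3$. Part (b) matches Theorem 3.1(b) up to a constant factor for every polynomial $A$.

A *ruler* for $B$ blocks of $\ell$ bits is a polynomial $\rho$, together with efficiently computable Boolean inputs $x(s,u)$, such that
$$\big|\rho(x(s,u))-\lambda_s(u-\tfrac12)\big|\le\lambda_s/4\qquad(1\le s\le B,\ 0\le u<2^\ell).$$

**Lemma 6.1.** *Assume $\mathrm{SS}(\eta)$. Let $\kappa=n^{\Theta(1)}$ and $\ell\le\kappa^{1+\eta}$. Every ruler $\rho$ extends to a prefix scheme in which $P-\rho$ is a linear form in $2\kappa B$ new variables.*

*Proof:* Draw $\pi$, with weights reduced modulo $2^\ell$. Given $\pi$, draw independent seeds $k_1,\dots,k_B$, and put $y_s=\langle a,k_s\rangle\bmod2^\ell$. Then $y_s=\langle a,k_s\rangle-2^\ell c_s$ for an integer $0\le c_s\le\kappa$.

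Append $c_s$ to $k_s$ in unary, obtaining $\hat k_s\in\{0,1\}^{2\kappa}$. Append $\kappa$ copies of $-2^\ell$ to $a$, obtaining $\hat a$. Now $y_s=\langle\hat a,\hat k_s\rangle$ over the integers. Define
$$C_s=(\hat k_1,\dots,\hat k_{s-1}),\qquad P=\rho+\sum_{t=1}^B\lambda_t\langle\hat a,z_t\rangle.$$
The probe gives $\rho$ the input $x(s,u)$, and sets $z_t=\hat k_t$ for $t<s$ and $z_t=0$ for $t\ge s$. Accuracy is immediate.

Given $\pi$, the earlier seeds are independent of $k_s$, and a distinguisher can sample them itself. So secrecy follows from $\mathrm{SS}(\eta)$. $\square$

A linear ruler could use a separate $\ell$-bit register for each scale, but this would lose a logarithm in part (b). The next ruler obtains logarithmically many bits from each variable. It adapts Håstad's use of characters of the cube to build threshold gates with large weights [Hås94].

**Lemma 6.2.** *Let $g,J,G$ be positive integers and $W=4^g$. There is a linear ruler for $B=GW/2$ blocks of $\ell=gJ$ bits. It has at most $3GWJ$ variables, and its inputs have at most $WJ+1$ ones.*

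*Proof:* Let $\alpha_1,\dots,\alpha_{W/2}$ be the first half of the strings in $\{0,1\}^{2g}$, in order of nondecreasing Hamming weight. Each has at least $g$ zeros. Put $\chi_t(v)=(-1)^{\langle\alpha_t,v\rangle}$.

We use variables $x_{i,j,v}\in\{-1,0,1\}$ for $i\in[G]$, $0\le j<J$ and $v\in\{0,1\}^{2g}$. Each is written as the difference of two Boolean variables. We also use one Boolean variable $o_s$ for each scale. Define
$$\rho=\sum_{i,j,v}x_{i,j,v}\,2^{g(j-1)}\sum_{t=1}^{W/2}\lambda_{(i-1)W/2+t}\,\chi_t(v)\;-\;\frac12\sum_s\lambda_so_s.$$

Let $s=(i-1)W/2+t$, and write $u=\sum_ju_j2^{gj}$ with $0\le u_j<2^g$. Choose a set $T$ of $g$ coordinates on which $\alpha_t$ is zero. Read the restriction $v_T$ as a $g$-bit number. The input $x(s,u)$ has $o_s=1$, has $x_{i,j,v}=\chi_t(v)$ whenever $v_T<u_j$, and is zero elsewhere. The counts of variables and ones are as claimed.

For every $t'$,
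$$\sum_vx_{i,j,v}\,\chi_{t'}(v)=\sum_{v:\,v_T<u_j}(-1)^{\langle\alpha_t\oplus\alpha_{t'},\,v\rangle}.$$
This sum has absolute value at most $2^gu_j$, and it equals $2^gu_j$ when $t'=t$. If $\alpha_{t'}$ differs from $\alpha_t$ at a coordinate outside $T$, then flipping that coordinate of $v$ shows that the sum is zero. In every remaining case with $t'\ne t$, the string $\alpha_{t'}$ has larger weight than $\alpha_t$, so $t'>t$.

Multiply by $2^{g(j-1)}$ and sum over $j$. In $\rho(x(s,u))$, the coefficient of $\lambda_s$ is $u-\frac12$. Earlier scales have coefficient zero, and later scales have coefficients of absolute value less than $2^\ell$. By (1), the error is at most $\lambda_s/7$. $\square$

It remains to choose the parameters. We take $n$ large throughout.

*Proof of Theorem 6.1(a):* Use the quadratic ruler
$$\rho=\sum_{s=1}^B\lambda_s\sigma_s\Big(\sum_{j<\ell}2^ju_j-\frac12\Big). \tag{2}$$
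Its input $x(s,u)$ turns on the single selector $\sigma_s$ and writes $u$ in binary. Take
$$\ell=\lfloor n/8\rfloor,\qquad \kappa=\lceil\ell^{1/(1+\eta)}\rceil,\qquad B=\lfloor n/(8\kappa)\rfloor=\Theta(n^\mu).$$
Lemma 6.1 gives a scheme of degree two on $B+\ell+2\kappa B\le n/2$ variables. With the degree-$d$ address system, $mB\ell=\Theta(n^{d+1+\mu})$. Apply Theorem 4.1. $\square$

*Proof of Theorem 6.1(b):* The condition on $\gamma$ says that $\gamma<(1+\eta)(2\gamma-1)$. Fix $\delta$ with $0<\delta<2\gamma-1$, small enough that $\gamma-\delta<(1+\eta)(2\gamma-1-\delta)$. Let $r=\lfloor n^\gamma\rfloor$ and $g=\lfloor\frac\delta2\lg n\rfloor$, so that $W=4^g=\Theta(n^\delta)$. Set
$$J=\Big\lfloor\frac r{4W}\Big\rfloor,\qquad G=\Big\lfloor\frac n{12WJ}\Big\rfloor,\qquad B=\frac{GW}2,\qquad\kappa=\Big\lfloor\frac r{4B}\Big\rfloor.$$
Then $\ell=gJ=\Theta(n^{\gamma-\delta}\log n)$ and $\kappa=\Theta(n^{2\gamma-1-\delta})$, so $\ell\le\kappa^{1+\eta}$.

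Lemmas 6.1 and 6.2 give a linear scheme on at most $3GWJ+2\kappa B\le n/4+r/2\le n/2$ variables. Use $\lfloor n/2\rfloor$ single variables as addresses. The hard targets are halfspaces. Each hard query has at most
$$1+2\kappa B+WJ+1\le 3r/4+2\le r$$
ones. Finally, $mB\ell=\Theta(n\cdot GWJ\cdot g)=\Theta(n^2\log n)$. Apply Theorem 4.1. $\square$

*Proof of Theorem 6.1(c):* Use ruler (2), with $\ell$ and $\kappa$ as in part (a), and with $B=\lfloor K/2\rfloor$. As addresses, use the monomials $\tau_c\xi_j$ for $c\in[B]$ and $j\in[\lfloor n/2\rfloor]$. Since $2\kappa B\le n/4$ and $2B+\ell\le n/4$, there are at most $n$ variables. Also $mB\ell=\Theta(K^2n^2)$.

Given a hard target, define linear scores as follows:

- class $c\le B$ has score $R\tau_c+\sum_j\theta_{c,j}\xi_j$;
- class $B+s$ has score $R\sigma_s+\sum_t\lambda_t\langle\hat a,z_t\rangle+\lambda_s\big(\sum_j2^ju_j-\sigma_s/2\big)$;
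- the last class, if $K$ is odd, has score zero.

A hard query turns on exactly one $\tau_c$ and one $\sigma_s$. For large $R$, the winner is $c$ or $B+s$, and the difference of their scores is the value of $p$. By Lemma 4.1, class $c$ wins exactly when the binary label is True.

Now take a multiclass learner. Read its answer $c$ as True and any other class as False, and keep its $\perp$ answers. This gives a binary learner with the same bounds, to which Theorem 4.1 applies. $\square$

**Upper bounds for $K$ classes.** A classifier is determined by at most $K^22^n$ pairwise comparisons, each linear in its $Kn$ weights. For $K\le n$, Sauer's lemma bounds the number of classifiers by $2^{O(Kn^2)}$. A plurality vote therefore makes $O(Kn^2)$ mistakes.

For an efficient learner, run the halfspace algorithm of [MT94] for each pair of classes. Predict a class that wins all its predicted comparisons, or any class if none does. After a mistake, the true class was wrongly predicted to lose some comparison, and we give the query to the learner for that pair only. This makes $O(K^2n^2\log n)$ mistakes. Under $\mathrm{SS}(\eta)$, and for $K$ as in part (c), this all-pairs method is thus optimal among efficient learners up to logarithmic factors.

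## 7 Future Directions

Three questions remain open.

- **The exponent for degree $d$.** Under our assumptions, the efficient exponent lies between $3.5$ and $4$ for $d=2$, and between $d+\Omega(\log d)$ and $2d$ in general. In Section 5, each level of the tree multiplies the degree. A scheme in which each level only adds a constant to the degree would give $n^{(1+\Omega(1))d}$.
- **Sparser queries.** Do efficient learners need nearly $n^2$ mistakes when queries have only $n^{\varepsilon}$ ones?
- **Weaker assumptions.** Both constructions need a generator that a low-degree real polynomial can evaluate. We do not know whether one-way functions alone imply a polynomial gap for these classes.

## A More Related Work

The closest earlier idea is due to Blum [Blu94]. He used the tree of [GGM86], with examples that carry partial keys, to build a class that is efficiently PAC learnable but not efficiently learnable online. The summaries of Section 5 are keys of this kind, now called constrained keys [BW13], and Lemma 5.2 is their standard security argument. In Blum's class the target function performs the cryptographic computation. Here the class is fixed in advance and is efficiently learnable, and the work lies in making a low-degree polynomial use the keys.

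Gaps between efficient and unrestricted learners are known for specially constructed classes, under cryptographic assumptions [DGR99] and under worst-case assumptions, also online [BKST25]. For halfspaces over sparse vectors, Daniely, Linial, and Shalev-Shwartz [DLS13] proved a polynomial gap in agnostic learning. The lattice-based hardness results of [DKMR22, Tie22] also rely on label noise. Daniely and Vardi [DV21] used local generators to rule out efficient learning of richer classes.

Zhang and Chaudhuri [ZC16] characterized the trade-off between mistakes and $\perp$ answers for deterministic learners with unlimited time. Blanchard et al. [BEG+26] give tight trade-offs in a different model, where an adversary injects queries into a random stream.

## B Subset-Sum Generators from LWE

We use LWE [Reg09] in the short-secret form of [ACPS09]. Fix $0<\beta<1$. For dimension $p$, let $q=2^{\lceil p^\beta\rceil}$, and let $U$ be uniform in $\{0,\dots,q-1\}^{p\times p}$. Let $s,e\in\mathbb Z^p$ have independent discrete Gaussian entries of width $p$. The assumption $\mathrm{LWE}(\beta)$ says that $(U,\,Us+e\bmod q)$ is indistinguishable from uniform. By hardness for subexponential moduli we mean $\mathrm{LWE}(\beta)$ for all $\beta<1$.

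**Lemma B.1.** *$\mathrm{LWE}(\beta)$ implies $\mathrm{SS}(\eta)$ for every $\eta<\beta$.*

*Proof:* Changing the distribution negligibly, we may assume that $s$ and $e$ are efficiently samplable and have entries of absolute value at most $p^2$. Write $v=Us+e-qc$ with $v\in\{0,\dots,q-1\}^p$ and $c\in\mathbb Z^p$. Then $|c_i|\le3p^3$.

The number $y=\sum_iq^{i-1}v_i$ has $p\lg q$ bits, and it is indistinguishable from uniform given $\pi=U$. It is also an integer linear form in $(s,e,c)$, with coefficients that depend only on $U$.

Write each of these $3p$ integers as a difference of two $O(\log p)$-bit numbers, and let $k$ be the string of all their bits. Then $y=\langle a,k\rangle$ for weights $a$ computed from $U$. We may reduce these weights modulo $q^p$ and include them in $\pi$. The seed $k$ has length $O(p\log p)$.

Given $\kappa$, take the largest $p$ for which the seed fits in $\kappa$ bits, and pad with zeros. Then $p=\Omega(\kappa/\log\kappa)$. For large $\kappa$, the output length $p\lg q\ge p^{1+\beta}$ exceeds $\lceil\kappa^{1+\eta}\rceil$. Reducing the modulus to this length completes the proof. $\square$
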